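# From Noise-Free to Noise-Tolerant Learning of Linear Functions in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line learning of bounded linear functions on a Banach space, by deterministic learners with linear hypotheses, under the $r$-loss for $r\ge2$. We show that bounded total loss on noise-free data always implies noise tolerance. Suppose that weights and instances have norm at most 1 and that total loss $L$ is achievable without noise. Then total loss $C(1+N)^r$ is achievable when the misfit of the labels has euclidean length at most $N$. In infinite dimension $C=3^rL$, and in finite dimension $C$ depends only on $L$ and $r$. Klasner and Simon gave such a conversion for the euclidean norm.

The second part asks which norms admit bounded loss. Bounded noise-free $r$-loss forces the weights to carry an equivalent uniformly convex norm of every power type $s>r$. One can take $s=r$ if $r>2$ and the weights form a Banach lattice or a UMD space. For the square loss, $s=r$ is impossible in general. For every $\epsilon>0$ we construct a space in which the optimal noise-tolerant bound for Hilbert space holds up to a factor $1+\epsilon$, although no bounded strongly convex regularizer exists. An appendix proves the conjecture of Klasner and Simon that their algorithm, suitably tuned, is optimal up to a constant for $0<r<2$.

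## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space of *instances*. Its dual $X^*$ is the space of *weights*. Trial $t$ of the learning process has three steps:

1. The learner deterministically chooses a hypothesis $w_t\in X^*$.
2. It receives an instance $x_t$ with $\|x_t\|\le1$ and predicts $w_t(x_t)$.
3. It receives the label $y_t$ and is charged the *$r$-loss* $|e_t|^r$, where $e_t=y_t-w_t(x_t)$.

As in Klasner and Simon [9], we consider two kinds of sequences.

**Noise-Free Case** Some $w$ with $\|w\|\le1$ satisfies $y_t=w(x_t)$ for all $t$. We write $E_r(X,m)$ for the smallest total loss that can be guaranteed over $m$ trials, and $E_r(X)=\sup_mE_r(X,m)$.

**Noise-Tolerant Case** Some $w$ with $\|w\|\le1$ satisfies $\sum_t\eta_t^2\le N^2$, where $\eta_t=y_t-w(x_t)$ and $N$ is known. The corresponding quantity is $E_r^{nt}(X,N)$.

Other bounds $\|w\|\le W$, $\|x\|\le M$ reduce to these by scaling, which turns $(1+N)^r$ into $(WM+N)^r$. A single trial shows that $E_r(X,1)\ge1$ and $E_r^{nt}(X,N)\ge(1+N)^r$. We write $|\cdot|$ for norms given by an inner product, $e^t$ for the canonical base vectors, and $\oplus$ for the $\ell_2$-sum of spaces. The $\varepsilon_t$ are independent random signs.

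Three elementary facts will be used.

- An isomorphism of distortion $C$ changes $E_r(X,m)$ by a factor of at most $C^r$.
- A noise-free learner that guarantees loss $L$ keeps its hypotheses within distance $L^{1/r}$ of the target. Their norm is therefore at most $2L^{1/r}$.
- Given a family of learners with bounded hypotheses, we may take weak\* limits of the hypotheses along an ultrafilter. On each finite sequence, the loss of this *limit learner* is the limit of the losses. In particular, the optimal guarantees are attained, and the guarantee $E_r(X)$ does not require knowledge of $m$.

For Hilbert space and $r\ge2$, the optimal losses are $1$ and $(1+N)^r$ [3, 4, 9]. Klasner and Simon derived the second bound from the first by treating the misfit as additional weight coordinates. This requires a noise-free learner for a larger class. Hilbert space absorbs the additional coordinates, but a general space need not. For arbitrary function classes no conversion exists, since one exact label may encode the whole target.

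For other norms, noise-free and noise-tolerant bounds have been proved together, from a potential function designed for the norm [7, 12]. Srebro, Sridharan and Tewari [18], building on Pisier [14], showed that mirror descent with a uniformly convex potential always achieves nearly optimal regret. Their lower bounds use random signs and do not apply to noise-free data. The noise-free loss of an arbitrary class was characterized by a tree dimension in [1]; see [5] for recent applications. That dimension uses exact labels and does not address their perturbation.

The paper has two aims. The first is to show that noise tolerance follows from noise-free learnability alone, whatever the norm. This is done in Section 2. The second is to decide whether uniform convexity is the reason behind both properties. Section 3 shows that it determines the critical loss exponent, but that strong convexity is not necessary for bounded square loss. Appendix A settles the conjecture stated in [9]. We make no claims about running time.

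## 2 Finding Room for the Misfit

In this section we prove the conversion theorem. Two features deserve mention.

- Its only assumption is a bound on the noise-free loss. The conclusion contains no factor that depends on the dimension or on the number of trials.
- In finite dimension there are fewer coordinates than trials, so the misfit cannot simply be stored in unused coordinates. We store it there for short sequences, and then show that short sequences control long ones.

**Theorem 2.1** *Let $r\ge2$, $N\ge0$ and $E_r(X)\le L<\infty$.*

1. *If $X$ has infinite dimension, then $E_r^{nt}(X,N)\le L(1+\sqrt{2N})^{2r}\le3^rL(1+N)^r$.*
2. *In any dimension, $E_r^{nt}(X,N)\le C(L,r)\,(1+N)^r$, where $C(L,r)$ depends only on $L$ and $r$.*

The growth in $N$ is optimal. We do not compute $C(L,r)$ explicitly.

We first recall the conversion of [9], for $N>0$. Let $A$ be a noise-free learner for $X\oplus\ell_2$. Use the restriction of its hypothesis to $X$, and then pass it the example $((x_t,\pm Ke^t),y_t)$. The sign is chosen so that the error of $A$ is at least as large as ours. This is possible because $\max_\pm|e\pm b|\ge|e|$. The new sequence is noise-free, with weight $(w,(\pm\eta_t/K)_t)$. With $K=\sqrt N$, instances and weight have norm at most $\sqrt{1+N}$. Hence

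$$E_r^{nt}(X,N)\le E_r(X\oplus\ell_2)\,(1+N)^r.\tag{1}$$

**Proof of Theorem 2.1, part 1** Fix $m$ and $N>0$. Let $\epsilon>0$, and let $G\subset X^*$ and $Z\subset X$ be finite-dimensional subspaces. Choose finitely many unit instances that determine the norm on $G$ up to a factor $1+\epsilon$. The weights that vanish on these instances and on $Z$ form an infinite-dimensional space. By Dvoretzky's theorem (see [13]), it contains $h_1,\dots,h_m$ with

$$|\eta|\le\Big\|\sum_t\eta_th_t\Big\|\le(1+\epsilon)|\eta|\qquad\text{for all }\eta\in\mathbb R^m.$$

For $g\in G$ and $h=\sum\eta_th_t$ we have $\|g\|\le(1+\epsilon)\|g+h\|$. Thus $|\eta_t|\le\|h\|\le(2+\epsilon)\|g+h\|$. By Helly's lemma, the functional $g+h\mapsto\eta_t$ is evaluation at some $z_t\in X$ with $\|z_t\|\le2+2\epsilon$.

Run an optimal noise-free learner for $X$, suitably scaled, and use its hypotheses. Pass it the examples $(x_t\pm Kz_t,y_t)$, with signs chosen as above. If $w\in G$ and all $x_t\in Z$, these examples are noise-free for the weight $w+\sum_t\pm\eta_th_t/K$. Our loss is then at most

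$$L\,\big(1+(2+2\epsilon)K\big)^r\,\big(1+(1+\epsilon)N/K\big)^r.$$

Now take a limit learner as $G$ and $Z$ increase and $\epsilon\to0$. Each fixed sequence eventually satisfies $w\in G$ and $x_t\in Z$. So the limit learner has loss at most $L(1+2K)^r(1+N/K)^r$ on every allowed sequence. Put $K=\sqrt{N/2}$ and note that $2\sqrt{2N}\le2+N$. •

The finite-dimensional case needs two tools. The first is a volume estimate, which is used again in Section 3 and in the appendix.

**Lemma 2.2** *Let $z_1,\dots,z_\nu$ be vectors of length at most $R$ in a Hilbert space. Suppose each lies within distance $\kappa$ of a subspace $\mathcal U$ of dimension at most $D$. Then, for every $0<s\le1$, the parallelepiped they span has $\nu$-dimensional volume at most $s^{-D}(\kappa+sR)^\nu$.*

**Proof** Shrink $\mathcal U$ by the factor $s$ and leave $\mathcal U^\perp$ fixed. The images of the $z_t$ have length at most $\kappa+sR$. The inverse map expands $\nu$-dimensional volume by at most $s^{-D}$. Apply Hadamard's inequality. •

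The second tool combines two learners. Let $V$ be the affine space of all weights, of any norm, that agree with the examples seen so far. By the Hahn–Banach theorem, $\operatorname{dist}(u,V)$ is attained and equals the norm of $w-u$ on the span of the instances seen so far.

Suppose that an on-line rule divides the trials into blocks. A *local learner with constant $\Lambda\ge1$* can be started at any moment with any $u,R$ such that $\operatorname{dist}(u,V)\le R$. It runs until a trial ends the block or makes $\operatorname{dist}(u,V)>R$. Its hypotheses must lie within distance $\Lambda R$ of $u$. Its loss, not counting its final trial, must be at most $(\Lambda R)^r$.

**Lemma 2.3** *Let $r\ge2$. If there are at most $k$ blocks and a local learner with constant $\Lambda$ exists, then noise-free total loss $(8\Lambda)^rE_r(X,k)$ can be guaranteed.*

**Proof** Let $A$ be an optimal learner for $k$ trials. During a block, let $u$ be its hypothesis and let $\rho=\operatorname{dist}(u,V)$, which can only increase. Start the local learner with $R=2\rho$, and restart it in the same way whenever $\rho$ exceeds $R$.

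A run that begins with value $\rho'$ and ends with value $\rho''$ costs at most

$$(2\Lambda\rho')^r+(2\Lambda\rho'+\rho'')^r\le(4\Lambda\rho'')^r.$$

Every run except the last at least doubles $\rho$. So the block costs at most $3(4\Lambda\rho)^r\le(8\Lambda\rho)^r$, where $\rho$ is the final value.

At the end of the block, choose $x$ in the span of the past instances with $\|x\|\le1$ and $|w(x)-u(x)|=\rho$. Its label is known by linearity. Pass this example to $A$. The values $\rho^r$ are thus losses of $A$, and their sum is at most $E_r(X,k)$. •

**Corollary 2.4** *Let $r\ge2$. Every space $X$ satisfies*

$$E_r(X,km)\le16^rE_r(X,k)\,E_r(X,m).\tag{2}$$

*If $X$ has dimension $n$, then*

$$E_r(X\oplus\ell_2)\le64^rE_r(X\oplus\ell_2,n^2).\tag{3}$$

**Proof** For (2), use blocks of $m$ trials. The local learner is an optimal $m$-trial learner applied to the labels $(y_t-u(x_t))/R$. It has constant $\Lambda=2E_r(X,m)^{1/r}$. If $R=0$, it simply uses $u$.

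For (3), John's theorem gives an inner product on $X$ with $\|x\|\le|x|\le\sqrt n\|x\|$. Extend it to $X\oplus\ell_2$. Weights then satisfy $|w|\le\|w\|$. Let a trial end a block if its instance has $|\cdot|$-distance more than 4 from the span of the earlier instances.

Any $\nu$ such instances span volume at least $4^\nu$. Lemma 2.2 with $\mathcal U=X$, $\kappa=1$, $R=\sqrt n$ and $s=1/\sqrt n$ gives $4^\nu\le n^{n/2}2^\nu$. So there are at most $n^2$ blocks.

The local learner starts at a point of $\{v\in V:\|v-u\|\le R\}$. After each trial it projects its hypothesis, with respect to $|\cdot|$, onto the updated set. These closed convex sets are nested, so the moves $\Delta_t$ satisfy $\sum|\Delta_t|^2\le(2R)^2$. Each $\Delta_t$ vanishes on the earlier instances, and $\Delta_t(x_t)=e_t$. Hence $|e_t|\le4|\Delta_t|$ in all trials but the final one. Since $r\ge2$, we may take $\Lambda=8$. •

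We also need a known result on complemented euclidean subspaces. It combines Figiel and Tomczak-Jaegermann [6] with Pisier's $K$-convexity theorem [15]; see [13, Chapters 13–15].

*For every $k$ there are $c,C>0$ with the following property. If $X$ has dimension $n$ and $X^*$ contains no 2-isomorphic copy of $\ell_1^k$, then $X$ is $C$-isomorphic to $X_0\oplus\ell_2^d$ for some space $X_0$ and some $d\ge n^c$.*

**Proof of Theorem 2.1, part 2** Let $X$ have dimension $n$. Suppose that weights $w_\sigma$, $\sigma\in\{\pm1\}^p$, satisfy

$$\tfrac12\sum|c_\sigma|\le\Big\|\sum c_\sigma w_\sigma\Big\|\le\sum|c_\sigma|$$

for all coefficients. The Hahn–Banach theorem gives allowed instances with $w_\sigma(x_t)=\sigma_t/2$ for $t\le p$. They force loss $p2^{-r}$, so $p\le2^rL$. The quoted result therefore applies with $c,C$ depending only on $L$ and $r$.

We claim that $E_r(X_0\oplus\ell_2,d)\le E_r(X_0\oplus\ell_2^d,d)$. Let $A$ be a learner for the smaller space. Before trial $t\le d$, maintain a linear isometry $\iota$ from the span of the earlier $\ell_2$-components into $\operatorname{span}(e^1,\dots,e^{t-1})$. Let $P$ be the orthogonal projection onto the domain of $\iota$. On $(x,z)$, predict what $A$ predicts on $(x,\iota Pz)$. This is a linear hypothesis.

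If $z\ne Pz$, extend $\iota$ by sending the direction of $z-Pz$ to $\pm e^t$. Choose the sign so that the error of $A$ on $(x,\iota z)$ is at least ours. In either case, pass $(x,\iota z)$ and its label to $A$. Since $\iota$ is an isometry, $A$ sees an allowed noise-free sequence. This proves the claim.

It follows that $E_r(X\oplus\ell_2,d)\le C^{2r}L$. Put $a=\lceil2/c\rceil$, so that $n^2\le d^a$. Then (3) and (2) give

$$E_r(X\oplus\ell_2)\le64^r\,(16^rC^{2r}L)^a.$$

Now apply (1). •

## 3 From Bounded Loss to Uniform Convexity

In this section we compare bounded loss with the geometry of the weights. For $s\ge2$, a norm is *$s$-convex* if there is $c>0$ such that

$$\Big\|\frac{v+w}2\Big\|^s+c\|v-w\|^s\le\frac{\|v\|^s+\|w\|^s}2\qquad\text{for all }v,w.$$

A space has *cotype $s$* if $\sum\|w_i\|^s\le C\,\mathbb E\|\sum\varepsilon_iw_i\|^s$ for all finite families. An equivalent $s$-convex norm implies cotype $s$. A space is superreflexive if and only if its dual has an equivalent $s$-convex norm for some $s$ [14, 16].

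Let $R_m$ be the supremum of $\mathbb E\|\sum_{t\le m}\varepsilon_tx_t\|$ over *predictable* sequences in the unit ball of $X$, that is, sequences in which $x_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. We use the following known tools.

- If $r\ge2$ and $R_m=O(m^{1-1/r})$, then $X^*$ has an equivalent $s$-convex norm for every $s>r$ [14, 18].
- Suppose that for each predictable sequence there are $\mathcal N(\gamma)$ predictable real sequences with the following property. For every $\|w\|\le1$ and every choice of signs, one of them is within $\gamma$ of $w(x_t)$ for all $t$. Then $R_m=O\big(\delta m+\sqrt m\int_\delta^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma\big)$ for every $0<\delta\le1$ [17].
- Cotype may equivalently be defined with first moments and Gaussian coefficients. A UMD space of cotype $r$ has an equivalent $r$-convex norm [16]. So does a superreflexive Banach lattice of cotype $r>2$ [11, Section 1.f].

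**Theorem 3.1** *Let $r\ge2$. If $X^*$ has an equivalent $r$-convex norm, then $E_r(X)<\infty$. If $E_r(X)<\infty$, then $X^*$ has an equivalent $s$-convex norm for every $s>r$. In particular, $E_r(X)$ is finite for some $r$ if and only if $X$ is superreflexive.*

**Proof** The first statement is the usual potential argument. Let $w_t$ be the consistent weight of smallest $r$-convex norm. The midpoint of $w_t$ and $w_{t+1}$ agrees with the first $t-1$ examples. Hence $2c\|w_{t+1}-w_t\|^r\le\|w_{t+1}\|^r-\|w_t\|^r$. Sum over $t$ and use $e_t=(w_{t+1}-w_t)(x_t)$.

For the second statement, Theorem 2.1 provides a learner with bounded loss for $N=1$. Fix $m$ and $\gamma\ge m^{-1/2}$. Round the labels $w(x_t)$ to the nearest multiples of $m^{-1/2}$, which creates misfit of length less than 1. Pass an example to the learner only if its error on the rounded label is at least $\gamma/2$. This happens $O(\gamma^{-r})$ times.

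Estimate $w(x_t)$ by the rounded label at these times, and by the learner's prediction otherwise. Every estimate is accurate to within $\gamma$. Each possible list of times and rounded labels defines a predictable sequence of estimates. Thus $\log\mathcal N(\gamma)=O(\gamma^{-r}\log m)$. Taking $\delta=m^{-1/r}$ gives $R_m=O(m^{1-1/r}\log^{3/2}m)$. Apply the first tool with an exponent between $r$ and $s$. •

It remains to ask whether one can take $s=r$. For $r>2$ we obtain a positive answer in two large classes of spaces. The case of general spaces with $r>2$ remains open.

**Theorem 3.2** *If $r>2$ and $E_r(X)<\infty$, then $X^*$ has cotype $r$. Hence, if $r>2$ and $X^*$ is a Banach lattice or a UMD space, $E_r(X)$ is finite if and only if $X^*$ has an equivalent $r$-convex norm.*

**Proof** Take weights with $\|f_1\|\ge\dots\ge\|f_n\|$. Define $T:\ell_2^n\to X^*$ by $Te^i=f_i$, and let $G=\mathbb E\|Tg\|$ for a standard Gaussian vector $g$.

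We choose an orthonormal base $o_1,\dots,o_n$ greedily. Let $\sigma_t$ be the norm of $T$ on $\{o_1,\dots,o_{t-1}\}^\perp$. Choose an allowed $x_t$ such that the component of $T^*x_t$ in this subspace has length at least $\sigma_t/2$. Let $o_t$ be its direction, or any unit vector of the subspace if $\sigma_t=0$.

Use the target $w=T\sum\varepsilon_to_t$. The label $w(x_t)$ depends only on $\varepsilon_1,\dots,\varepsilon_t$, and $\varepsilon_t$ has coefficient at least $\sigma_t/2$. So every learner has $|e_t|\ge\sigma_t/2$ with probability at least $1/2$. Comparison of signs with Gaussians gives $\mathbb E\|w\|\le2G$, so $\|w\|\le8G$ with probability at least $3/4$. Therefore

$$\tfrac14\sum_t(\sigma_t/2)^r\le E_r(X)\,(8G)^r.$$

The remaining step is a standard estimate for approximation numbers (compare [10]). For $2^i\le n$, split $\ell_2^n$ into the spans of $\{o_t:2^j\le t<2^{j+1}\}$, $j<i$, and their orthogonal complement. The triangle inequality gives

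$$2^{i/2}\|f_{2^i}\|\le\Big(\sum_{l\le2^i}\|Te^l\|^2\Big)^{1/2}\le\sum_{j\le i}2^{j/2}\sigma_{2^j}.$$

So the sequence $2^{i/r}\|f_{2^i}\|$ is dominated by the convolution of $2^{j/r}\sigma_{2^j}$ with the summable sequence $2^{-j(1/2-1/r)}$. Both $\|f_l\|$ and $\sigma_t$ are nonincreasing. Young's inequality yields $\sum\|f_l\|^r\le C_r\sum\sigma_t^r=O(G^r)$. •

For the square loss the answer is negative, even when the loss bounds are almost those of Hilbert space. By the *regret for the absolute loss* we mean $\sum|e_t|-\inf_{\|w\|\le1}\sum|y_t-w(x_t)|$, with labels in $[-1,1]$.

**Theorem 3.3** *Let $0<\alpha<1$ and $C>\cos^{-4}(\pi\alpha/2)$. There is a separable reflexive space $X$ with the following properties.*

1. *$E_2^{nt}(X,N)\le C(1+N)^2$ for all $N\ge0$.*
2. *$X^*$ does not have cotype 2. For infinitely many $m$, every learner has worst-case regret $\Omega\big(\sqrt{m(\log\log m)^\alpha}\big)$ for the absolute loss.*

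For small $\alpha$, the constant $C$ can be taken arbitrarily close to 1. Part 2 rules out every equivalent 2-convex norm. It also rules out every bounded strongly convex function on the unit ball of $X^*$, since such a function gives regret $O(\sqrt m)$ [18].

The closest precedent is Talagrand's space with the Orlicz property but without cotype 2 [19]. That property concerns fixed families of vectors, whereas we must control an adaptive adversary. In our construction, the failure of convexity at each scale of error is confined to a subspace of small dimension. Like Bernstein's algorithm [3], our learner stays consistent with all examples, so such a subspace can harm it only a few times.

**A conditional base.** Following Babenko [2], define an inner product norm on finitely supported real sequences by

$$\psi(a)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ja_je^{\mathrm ij\theta}\Big|^2\omega(\theta)\,d\theta,\qquad\omega(\theta)=|1-e^{\mathrm i\theta}|^{-\alpha}.$$

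All canonical base vectors have the same norm $\psi_0$, and $1\le\psi_0<\infty$. Put $\kappa=1/\cos(\pi\alpha/2)$. Write $a_{\ge j}$ for $a$ with its entries before $j$ set to zero, and $\mathbf 1_J$ for a run of $J$ ones. Then

$$\psi(a_{\ge j})\le\kappa\,\psi(a),\qquad\psi(\mathbf 1_J)^2\ge J^{1+\alpha}/(4\pi).\tag{4}$$

The second inequality follows by integrating over $|\theta|\le1/J$. For the first, we recall the argument of Helson and Szegő [8]. Let $f$ and $g$ be the trigonometric polynomials of $a_{\ge j}$ and $a-a_{\ge j}$. The function $h=(1-e^{\mathrm i\theta})^{-\alpha}$ lies in the Hardy space $H^1$, so $\int f\bar gh=0$. It has modulus $\omega$, and its argument is at most $\pi\alpha/2$ in absolute value. Hence $|\omega-h/\kappa|\le\omega\sin(\pi\alpha/2)$. The cosine of the angle between $f$ and $g$ is therefore at most $\sin(\pi\alpha/2)$ in absolute value, which gives the claim.

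**The space.** Fix a small $\lambda\in(0,1)$, and then an integer $J_0$ that is sufficiently large in terms of $\alpha$ and $\lambda$. Put $k_j=2^{2^j}$, so that $k_{j+1}=k_j^2$. For $J=J_0,2J_0,4J_0,\dots$, *stage* $J$ consists of the *levels* $J\le j<2J$ and its own set of $m_J=k_{2J+1}$ *rows*.

For each row $i$ and level $j$ of the same stage, choose a unit vector $u_{ij}\in\mathbb R^{k_j^{11}}$ such that

$$|\langle u_{ij},u_{i'j}\rangle|\le k_j^{-5}\qquad\text{for }i\ne i'.$$

By Hoeffding's inequality, normalized random sign vectors fail at level $j$ with probability at most $m_J^2e^{-k_j/2}<1$.

A weight $w$ has a component $w^{(j)}\in\mathbb R^{k_j^{11}}$ for each level, and one further component in $\ell_2$. Let $|w|$ be its total euclidean length. Let $a(w)$ be the array with entries $a_{ij}(w)=\langle u_{ij},w^{(j)}\rangle$. For arrays $v$ of this shape, with rows $v_i$, put

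$$\Psi(v)^2=\sum_i\psi(v_i)^2,\qquad\Gamma(v)^2=\sum_jk_j^2\max_iv_{ij}^2.$$

Define a seminorm $p$ and a norm by

$$p(w)^2=\min_v\big\{\Psi(v)^2+\Gamma(a(w)-v)^2\big\},\qquad\|w\|^2=|w|^2+\lambda^2p(w)^2.$$

The weights of finite norm form the $\ell_2$-sum of $\ell_2$ and of one finite-dimensional space per stage. This space is separable and reflexive, and we let $X$ be its dual. Note that $X\oplus\ell_2$ is isometric to $X$.

The Gram matrix of at most $k_j^5$ of the vectors $u_{ij}$ has norm at most 2. Hence

$$\sum_{i\in I}a_{ij}(w)^2\le2|w^{(j)}|^2\qquad\text{whenever }|I|\le k_j^5.\tag{5}$$

In particular, at most $2k_j^4$ rows satisfy $|a_{ij}(w)|>k_j^{-2}|w^{(j)}|$. Letting $v$ consist of these entries shows that

$$p(w)\le2\psi_0|w|\qquad\text{if $w$ is supported on a single level.}\tag{6}$$

Let $\mathcal H$ be the Hilbert space of pairs $(w,v)$ with $|(w,v)|^2=|w|^2+\lambda^2\Psi(v)^2$. The learner will work in the closed convex symmetric set

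$$\mathcal K=\big\{(w,v)\in\mathcal H:\ |a_{ij}(w)-v_{ij}|\le k_j^{-2}\text{ for all }i,j\big\}.$$

The map $(w,v)\mapsto w$ from $\mathcal K$ to $X^*$ is continuous, by dominated convergence in the sum defining $\Gamma$. Put $\kappa_1=\kappa+8\lambda\psi_0$.

**Lemma 3.4**

1. *If $\|w\|\le1$, then there is $v$ with $(w,v)\in\mathcal K$ and $|(w,v)|\le\kappa_1$.*
2. *Let $j\ge J_0$ and $\sigma\ge0$. If $(w,v)\in\sigma\mathcal K$ and $w$ vanishes on all levels below $j$, then $\|w\|\le\kappa_1|(w,v)|+2\sigma k_j^{-16}$.*

**Proof** For part 1, let $v^0$ attain the minimum in $p(w)$ and put $b=a(w)-v^0$. Then $|b_{ij}|\le1/(\lambda k_j)$. For each row $i$, let $l=l(i)$ be the first level with $|a_{il}(w)|>k_l^{-2}$, and set $v_i=a_i(w)_{\ge l}$. If there is no such level, set $v_i=0$. The inequalities defining $\mathcal K$ hold, and each $l$ occurs for at most $2k_l^4$ rows.

Split each nonzero $v_i$ into its entry at $l$, its entry at $l+1$ (if any), the tail $(v^0_i)_{\ge l+2}$, and the tail $(b_i)_{\ge l+2}$. We bound $\Psi$ on the four resulting arrays.

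- By (5), each of the first two contributes at most $\sqrt2\psi_0$.
- By (4), the third contributes at most $\kappa\Psi(v^0)$.
- A row of the fourth has $\psi$-norm at most $2\psi_0/(\lambda k_l^4)$. Its squared contribution is at most $8\psi_0^2\lambda^{-2}\sum_lk_l^{-4}\le\psi_0^2$.

Thus $\Psi(v)\le\kappa\Psi(v^0)+4\psi_0$, and $|(w,v)|\le\kappa+4\lambda\psi_0$.

For part 2, apply (6) to the levels $j,\dots,j+3$. For the remaining levels, use the array with rows $(v_i)_{\ge j+4}$ in the definition of $p$. By (4),

$$p(w)\le8\psi_0|w|+\kappa\Psi(v)+\sigma\Big(\sum_{l\ge j+4}k_l^{-2}\Big)^{1/2}.$$

The last term is at most $2\sigma k_j^{-16}$. Substitute this into the definition of $\|w\|$. •

**Proof of Theorem 3.3** *Part 1.* By (1), it suffices to show that $E_2(X)\le C$. Before trial $t$, the learner finds the shortest pair $\tilde w_t=(w_t,v_t)\in\mathcal K$ such that $w_t$ agrees with all earlier examples. It uses the hypothesis $w_t$.

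Put $\tilde\Delta_t=\tilde w_{t+1}-\tilde w_t\in2\mathcal K$ and $\Delta_t=w_{t+1}-w_t$. The minima are taken over nested closed convex sets, so $|\tilde w_{t+1}|^2\ge|\tilde w_t|^2+|\tilde\Delta_t|^2$. Together with part 1 of Lemma 3.4, this gives

$$\sum_t|\tilde\Delta_t|^2\le\kappa_1^2,\qquad\Delta_t(x_t)=e_t,\qquad\Delta_t(x_s)=0\quad(s<t).\tag{7}$$

Call trial $t$ *bad* if $|e_t|>(\kappa_1+3\lambda)|\tilde\Delta_t|$. The other trials cost at most $\kappa_1^2(\kappa_1+3\lambda)^2$ in total. Part 2 of Lemma 3.4 with $j=J_0$ gives $|e_t|\le\kappa_1|\tilde\Delta_t|+4k_{J_0}^{-16}$. Since $J_0$ is large, every bad trial has $|e_t|<k_{J_0}^{-8}$.

Let $j>J_0$ and $k=k_j$. We claim that fewer than $k^7$ bad trials have $|e_t|\ge k^{-8}$. Suppose there are $\nu=k^7$ such trials, and let $t$ range over them. Equip $\mathbb R^\nu$ with the inner product norm

$$Q(\beta)^2=\Big|\sum_t\beta_t\tilde\Delta_t\Big|^2+k^{-20}|\beta|^2.$$

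We have $\sum\beta_t\tilde\Delta_t\in\sigma\mathcal K$ with $\sigma=2\sum|\beta_t|\le2k^{13.5}Q(\beta)$. Part 2 of Lemma 3.4, applied at level $J_0$, gives

$$\Big\|\sum_t\beta_t\Delta_t\Big\|\le k^{14}Q(\beta)\qquad\text{for all }\beta.$$

The levels below $j$ have total dimension at most $k^6$. So $\sum\beta_t\Delta_t$ vanishes on them for all $\beta$ in a subspace of codimension at most $k^6$. On that subspace, the same lemma at level $j$ gives

$$\Big\|\sum_t\beta_t\Delta_t\Big\|\le(\kappa_1+\lambda)Q(\beta).$$

For each selected trial $s$, let $z_s$ represent the functional $\beta\mapsto\sum_t\beta_t\Delta_t(x_s)$ with respect to $Q$. The two bounds say that the $z_s$ have length at most $k^{14}$ and lie within distance $\kappa_1+\lambda$ of a subspace of dimension at most $k^6$.

By (7), the matrix of inner products of the $z_s$ with the base vectors $e^t$ is triangular, with diagonal entries $e_t$. Its absolute determinant is the product of the volumes spanned by the two families. Lemma 2.2, with shrinking factor $\lambda k^{-14}$, yields

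$$\prod_t|e_t|\le(k^{14}/\lambda)^{k^6}\,(\kappa_1+2\lambda)^{\nu}\prod_tQ(e^t).$$

Here $Q(e^t)\le|\tilde\Delta_t|+k^{-10}\le|e_t|\big((\kappa_1+3\lambda)^{-1}+k^{-2}\big)$. Cancelling the errors and taking $\nu$-th roots, we obtain

$$1\le(k^{14}/\lambda)^{1/k}\,(\kappa_1+2\lambda)\big((\kappa_1+3\lambda)^{-1}+k^{-2}\big).$$

This is false for large $k$, which proves the claim.

Group the bad trials by the ranges $k_{j+1}^{-8}\le|e_t|<k_j^{-8}$. Their total loss is at most

$$\sum_{j\ge J_0}k_{j+1}^7k_j^{-16}=\sum_{j\ge J_0}k_j^{-2}\le\lambda.$$

Thus $E_2(X)\le\kappa_1^2(\kappa_1+3\lambda)^2+\lambda$. This bound tends to $\kappa^4<C$ as $\lambda\to0$.

*Part 2.* Fix a stage $J$ and put $m=m_J$. For each of its rows $i$, let $u_i$ be the weight with components $u_{ij}$ on the levels of the stage and zero elsewhere. Row $i$ of $a(u_i)$ is $\mathbf 1_J$. Every array $v$ satisfies

$$\psi(\mathbf 1_J)\le\Psi(v)+\psi_0\,\Gamma(a(u_i)-v).$$

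By (4), $\|u_i\|^2\ge cJ^{1+\alpha}$ with $c>0$ independent of $J$.

Now let $w=\sum_i\varepsilon_iu_i$, so that $\mathbb E|w|^2=mJ$. Each $a_{ij}(w)$ is a weighted sum of random signs with variance at most $1+mk_j^{-10}\le2mk_j^{-4}$. Taking $v=0$ and applying the subgaussian maximal inequality gives

$$\mathbb E\,p(w)^2=O\Big(m\log m\sum_{j\ge J}k_j^{-2}\Big),$$

which is at most $m$ because $J\ge J_0$ is large. So $\mathbb E\|w\|^2\le2mJ$, whereas $\sum_i\|u_i\|^2\ge cmJ^{1+\alpha}$. Hence cotype 2 fails.

Finally, choose unit instances $x_i$ with $u_i(x_i)=\|u_i\|$, and put $x=\sum\varepsilon_ix_i$. Then $\mathbb E\,w(x)=\sum\|u_i\|$. The inequalities of Cauchy–Schwarz and Kahane give $\mathbb E\|x\|=\Omega(\sqrt{mJ^\alpha})$. On the examples $(x_i,\varepsilon_i)$, every learner has expected absolute loss at least $m$, while the best weight in the unit ball has loss $m-\|x\|$. Since $J=\Theta(\log\log m)$, the regret bound follows. •

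## A The Conjecture of Klasner and Simon

Let $X$ be euclidean $\mathbb R^n$, with $|w|\le W$ and $|x_t|\le M$. Let $0<r<2$ and consider $m\ge n$ trials. Both $(WM)^rn^{1-r/2}$ and $N^rm^{1-r/2}$ are lower bounds on the noise-tolerant loss [9].

The algorithm $B^{nt}$ of [9] runs Bernstein's algorithm on the instances $z_t=(x_t,Ke^t)$. That is, it predicts the known label of the projection of $z_t$ onto the span of $z_1,\dots,z_{t-1}$. Klasner and Simon proved the upper bound $(WM+N)^rm^{1-r/2}$ and conjectured optimality up to a constant. This holds for a suitable $K$.

**Theorem A.1** *Let $0<r<2$, $m\ge n$, $N>0$ and $K=N/W$. The total $r$-loss of $B^{nt}$ is at most $16\big((WM)^rn^{1-r/2}+N^rm^{1-r/2}\big)$.*

**Proof** Let $v_t$ be the component of $z_t$ orthogonal to its predecessors, and let $d_t=|v_t|$. The error $e_t$ is the inner product of $(w,\eta/K)$ with $v_t$. Bessel's inequality gives $\sum e_t^2/d_t^2\le2W^2$.

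Put $R=\sqrt{M^2+K^2}$, so that $d_t\le R$. Any $j$ of the $z_t$ span a volume at least as large as the product of their $d_t$. By Lemma 2.2 with $\kappa=K$ and $s=K/R$, the $j$-th largest $d_t$ is at most $2K(R/K)^{n/j}$.

Let $p=2r/(2-r)$ and $b=(R/K)^p$. Treat separately the indices $j\le2n$, the indices $2n<j\le n\ln b$, and the rest. Since $\ln b\le\sqrt b$,

$$\sum_td_t^p\le2nR^p+(2K)^p\big(n\sqrt b\ln b+3m\big)\le3\cdot2^p\,(nR^p+mK^p).$$

Hölder's inequality now gives

$$\sum_t|e_t|^r\le(2W^2)^{r/2}\Big(\sum_td_t^p\Big)^{1-r/2}\le8W^r\big(n^{1-r/2}R^r+m^{1-r/2}K^r\big).$$

The claim follows from $R^r\le M^r+K^r$, $WK=N$ and $n\le m$. •
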